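\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\Opt}{\mathscr{O}}
\newcommand{\Adm}{\mathscr{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Cdiv}{C^\infty_{\mathrm{div}}}
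\newcommand{\fa}{\mathfrak{a}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dds}{\frac{\mathrm{d}}{\mathrm{d}s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title[A necessary and sufficient verification theorem for CBF equations]{A Necessary and Sufficient Verification Theorem for the Convective Brinkman--Forchheimer Equations with Finite-Energy Data on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convective Brinkman--Forchheimer equations, verification theorem, superdifferential, feedback synthesis, Lipschitz domains}
\subjclass[2020]{Primary 76D55, 49N35; Secondary 49L20, 49J52, 76S05}

\begin{abstract}
We prove a verification theorem for an enstrophy minimization problem governed by the convective Brinkman--Forchheimer equations
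\[
\partial_s\mathfrak u-\mu\Delta\mathfrak u+(\mathfrak u\cdot\nabla)\mathfrak u+\alpha\mathfrak u+\beta|\mathfrak u|^{r-1}\mathfrak u+\nabla\mathfrak p=u,\qquad \nabla\cdot\mathfrak u=0,
\]
with distributed controls $u$ taking values in a ball of $L^2$. The domain is the torus or any bounded Lipschitz domain with the no-slip condition, and the initial velocity need only have finite energy. We allow every $r\ge1$ in two dimensions and, in three dimensions, every $r>3$ as well as $r=3$ with $4\beta\mu>1$. At every state, the Dini superdifferential of the value function is the closed convex hull of the optimal adjoint states. After the initial time it agrees, along every trajectory, with the Fr\'echet superdifferential. A control is optimal if and only if, at almost every time, it is given by the feedback law at an extreme point of this set; it is then given by the feedback law at every point of the set. An example on $\TT^3$ shows that the word ``extreme'' cannot be dropped. The earlier verification theorem of Gautam and Mohan gives a necessary condition, on the torus, for $H^2$ data, and with $r\le5$ in three dimensions. Our proof replaces strong solutions by $L^q$ estimates, for all finite $q$, of weak solutions at positive times.
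\end{abstract}

\maketitle

\section{Introduction}

A viscous fluid moving through a porous medium loses momentum to the solid matrix. The convective Brinkman--Forchheimer (CBF) equations account for this by adding a linear and a nonlinear drag to the Navier--Stokes equations (NSE). Let $d\in\{2,3\}$, and let $\Omega$ be either the torus $\TT^d=(\R/\mathbb Z)^d$ or a bounded Lipschitz domain of $\R^d$. For $0\le t<T$, the velocity $\mathfrak u$ and the pressure $\mathfrak p$ solve
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_s\mathfrak u-\mu\Delta\mathfrak u+(\mathfrak u\cdot\nabla)\mathfrak u+\alpha\mathfrak u+\beta|\mathfrak u|^{r-1}\mathfrak u+\nabla\mathfrak p&=u &&\text{in }(t,T)\times\Omega,\\
\nabla\cdot\mathfrak u&=0&&\text{in }(t,T)\times\Omega,\\
\mathfrak u&=0&&\text{on }(t,T)\times\partial\Omega,\\
\mathfrak u(t)&=z&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
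The boundary condition is absent on the torus. The constants $\mu,\alpha,\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients, and $r\ge1$ is the absorption exponent. The control $u$ is subject to $\|u(s)\|_{L^2}\le R$, and the cost to be minimized is
\[
\frac12\int_t^T\big(\|\nabla\mathfrak u\|_{L^2}^2+\|u\|_{L^2}^2\big)\dd s+\frac12\|\mathfrak u(T)\|_{L^2}^2 .
\]
We write $\val(t,z)$ for its minimum. The system is globally well posed in the energy class in two regimes, for different reasons.
\begin{itemize}
\item \textbf{Planar flows with $r\le3$.} Both nonlinear terms are controlled by Ladyzhenskaya's inequality.
\item \textbf{Strong absorption.} If $r>3$, or $r=3$ and $\beta\mu$ is large enough, the drag dominates convection and the stationary operator is monotone up to a shift; see \cite{KZ,HR,GM25}.
\end{itemize}

\subsection{Optimal control problems for NSE and related models}
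Dynamic programming for the two-dimensional NSE goes back to Sritharan \cite{Sri}. Uniqueness of viscosity solutions of the corresponding Hamilton--Jacobi--Bellman (HJB) equation is due to Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS}. For nonsmooth verification theorems in finite dimensions we refer to Zhou \cite{Zhou}. The book \cite{CS} explains how, when the value function is semiconcave, its superdifferential is generated by the adjoint states of the optimal trajectories. Cannarsa and Frankowska \cite{CF} used semiconcavity to study the value function along optimal trajectories of semilinear parabolic problems. Differentiability of local value functions has been proved under smallness or second-order conditions, for instance in \cite{BKP,KP}. On the other hand, Pighin \cite{Pig} showed that semilinear control problems can have several global minimizers.

\subsubsection{Optimal control problems for CBF equations}
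Optimality conditions for the planar system were obtained by Mohan \cite{Moh}. Kinra and Cipriano \cite{KC} derived first-order necessary conditions for a tracking problem on three-dimensional $C^2$ domains when $r=3$ and $2\beta\mu>1$. Viscosity solutions of the HJB equation on the torus are studied in \cite{GMhjb}.

The closest work to ours is that of Gautam and Mohan \cite{GM}, who consider the above problem on $\TT^d$. They assume $r>1$ if $d=2$, and $3<r\le5$, or $r=3$ with $2\beta\mu\ge1$, if $d=3$. Their verification theorem \cite[Theorem 7.3]{GM} concerns states $z$ in the domain $\D(\A)\subset H^2$ of the Stokes operator and makes three assertions. The superdifferential $\mathcal D_z^+\val(s,z)$ is nonempty. The HJB equation holds for almost every $s$ with some element of this set in place of the gradient. An optimal control satisfies
\begin{equation}\label{some}
u(s)=\sigma(p)\quad\text{for some }p\in\mathcal D_z^+\val(s,Z(s)),
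\end{equation}
where $Z$ is its trajectory and $\sigma(p)$ is the projection of $-p$ onto the control ball. The theorem does not provide a condition which guarantees that a given control is optimal. We obtain such a condition for the parameters in Table \ref{table}, which are assumed throughout the paper.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Case}&Dimension&$r$&Condition on $\mu,\alpha,\beta>0$\\ \hline
\textbf{I}&$d=2$&$1\le r\le3$&none\\ \hline
\textbf{II}&$d=2,3$&$3<r<\infty$&none\\ \hline
\textbf{III}&$d=3$&$r=3$&$4\beta\mu>1$\\ \hline
\end{tabular}
\medskip
\caption{Admissible parameters, on the torus and on bounded Lipschitz domains.}\label{table}
\end{table}

\subsection{Mathematical challenges, approaches and main contributions}
The proof in \cite{GM} needs global strong solutions and the embedding $H^1\subset L^{r+1}$. The first is obtained from an identity specific to the torus, and the second fails when $d=3$ and $r>5$. We meet three difficulties in doing without them.

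The first is that the linearized and adjoint equations contain the potential $|Z|^{r-1}$. The energy estimate does not make it integrable enough for the solutions of one equation to be test functions for the other; see the discussion in \cite{KC}. Kalantarov and Zelik \cite{KZ} proved $H^2$ regularity for time-independent forces on $C^2$ domains, and Stone and Zelik \cite{SZ} studied time-dependent forces on smooth domains. Here the boundary is only Lipschitz and the force is only bounded in time with values in $L^2$. We show that in Cases II and III every weak solution is nevertheless bounded in $L^q(\Omega)$, for all $q<\infty$, away from the initial time (Theorem \ref{thm:Lq}). To do so we approximate $Z(s)$, with an error of order $k2^{-k}$, by stationary solutions whose forces are of order $k$. This uses an extension to CBF equations of Brezis' smoothing estimate for gradient flows \cite{Bre}, in the spirit of nonlinear interpolation \cite{Tar}. The stationary solutions are estimated by the translation method of Savar\'e \cite{Sav}.

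The second difficulty is that finite-energy data are supercritical for \eqref{CBF} in Cases II and III. No semiconcavity estimate for $\val$ in $L^2$ is available to us, and the adjoint state may be only weakly continuous at the initial time. We compensate for this by showing that normalized differences of trajectories are strongly continuous there (Proposition \ref{prop:exp}). An argument of Danskin's type \cite{Dan} then gives the superdifferential.

The third difficulty is that \eqref{some} is not sufficient for optimality, so that the condition itself has to be changed.

\subsection{Significance and novelties of the present work}
Our main result is Theorem \ref{thm:main}. It holds on the torus and on every bounded Lipschitz domain, and its range of parameters contains that of \cite{GM}. Its conclusions are stronger in the following respects.

\step{The superdifferential is identified at every finite-energy state.} The Dini superdifferential equals the closed convex hull of the initial values of the optimal adjoint states. It is also the Fr\'echet superdifferential for the $L^2$ norm at all \emph{regular} states. These include every state reached after a positive time and, on the torus, all of $\D(\A)$. In Case I every state is regular.

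\step{The feedback condition is necessary and sufficient.} Starting from any finite-energy state, a control is optimal if and only if \eqref{some} holds almost everywhere with an \emph{extreme} point $p$. It then holds with \emph{every} $p\in\mathcal D_z^+\val(s,Z(s))$. Theorem \ref{thm:example} shows, on $\TT^3$ for each $r>3$ and suitable other parameters, that \eqref{some} alone has non-optimal solutions.

\step{The HJB equation holds outside a countable set of times.} At states where the stationary operator takes a value in $L^2$, which on the torus includes $\D(\A)$, we compute both one-sided time derivatives of $\val$ at every time.

\medskip
We do not treat $d=3$ with $r<3$, or with $r=3$ and $4\beta\mu\le1$. We also leave open whether the Dini and Fr\'echet superdifferentials agree at states which are not regular. The feedback condition does not depend on this question.

\subsection{Organization of the article}
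Section \ref{sec:frame} fixes the notation. Section \ref{sec:state} contains the estimates for the state equation, and Section \ref{sec:adj} treats the adjoint system and the expansion of the cost. The control problem is set up in Section \ref{sec:ocp}, and the superdifferential is computed in Section \ref{sec:feed}. Section \ref{sec:ver} gives the maximum principle, the verification theorem and the example. The stationary estimate is proved in Appendix \ref{app}.

\section{Functional framework}\label{sec:frame}

\subsection{Function spaces}
Let $\Cdiv$ be the space of smooth divergence-free vector fields with compact support in $\Omega$. No condition on the mean is imposed on the torus. Its closures in $L^2$ and $H^1$ are $\HH$ and $\VV$. Since $\Omega$ is Lipschitz, $\VV$ consists of all divergence-free fields in $H^1_0(\Omega)$; see \cite[Chapter I]{Tem}. We put $\XX=\VV\cap L^{r+1}$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, the norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|x\|_\VV^2=\|x\|^2+\|\nabla x\|^2$. Points of $\Omega$ are denoted by $\xi$.

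For $2\le q<\infty$ let $\E_q(a,b)=L^2(a,b;\VV)\cap L^q((a,b)\times\Omega)$. If $y,\phi\in\E_q(a,b)$ have time derivatives in the dual space $\E_q(a,b)^*$, then $y,\phi\in C([a,b];\HH)$, the function $(y,\phi)$ is absolutely continuous, and
\begin{equation}\label{product}
\dds(y,\phi)=\langle y',\phi\rangle+\langle\phi',y\rangle .
\end{equation}
This classical fact (see \cite{Lio,Tem}) is proved by reflection and mollification in time, so it needs no smoothness of $\Omega$. With $\ell=2+4/d$, the Gagliardo--Nirenberg inequality gives
\begin{equation}\label{GN}
\|y\|_{\E_\ell(a,b)}\le C\big(\|y\|_{L^\infty(a,b;\HH)}+\|y\|_{L^2(a,b;\VV)}\big).
\end{equation}

\subsection{Linear and nonlinear operators}
Let $\mathcal P$ be the orthogonal projection of $L^2$ onto $\HH$. The Stokes operator $\A$ is the self-adjoint operator in $\HH$ associated with the form $(\nabla x,\nabla\phi)$ on $\VV$. Write $c(v)=|v|^{r-1}v$ for $v\in\R^d$, and $(v\otimes w,\nabla\phi)=\int_\Omega v_iw_j\partial_i\phi_j$. Define $\N:\XX\to\XX^*$ by
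\[
\langle\N(x),\phi\rangle=\mu(\nabla x,\nabla\phi)-(x\otimes x,\nabla\phi)+\alpha(x,\phi)+\beta(c(x),\phi),
\]
and set $\D(\N)=\{x\in\XX:\N(x)\in\HH\}$. Then $\Cdiv\subset\D(\A)\cap L^\infty\subset\D(\N)$. In particular $\D(\N)$ is dense in $\HH$, and it contains $\D(\A)$ on the torus.

\subsection{Secant forms}
Given $x,\hat x\in\XX$, put
\[
m=\frac{x+\hat x}2,\qquad M=\int_0^1c'\big(x+\theta(\hat x-x)\big)\dd\theta,\qquad \rho=\int_0^1|x+\theta(\hat x-x)|^{r-1}\dd\theta .
\]
The matrix $M$ is symmetric and $\rho I\le M\le r\rho I$. By homogeneity, $\rho$ is comparable to $(|x|+|\hat x|)^{r-1}$, and Jensen's inequality gives $\rho\ge|m|^{r-1}$ when $r\ge2$. The \emph{secant form} of the pair $(x,\hat x)$ and the associated norm are
\begin{align*}
\fa(y,\phi)&=\mu(\nabla y,\nabla\phi)-(m\otimes y+y\otimes m,\nabla\phi)+\alpha(y,\phi)+\beta(My,\phi),\\
[y]^2&=\|y\|_\VV^2+\int_\Omega(\rho+|m|^2)|y|^2\dd\xi .
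\end{align*}
Thus $\langle\N(\hat x)-\N(x),\phi\rangle=\fa(\hat x-x,\phi)$. For $\hat x=x$, the form $\fa$ is the linearization of $\N$ at $x$.

\begin{lemma}\label{lem:form}
There are constants $C,\nu>0$ such that, for $y,\phi\in\VV$ with $[y],[\phi]<\infty$,
\begin{equation}\label{coercive}
|\fa(y,\phi)|\le C[y][\phi],\qquad \fa(y,y)\ge\nu[y]^2-\kappa\|y\|^2 .
\end{equation}
Here $\kappa=C(1+\|m\|_4^4)$ in Case I, and $\kappa=C$ in Cases II and III.
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. Since $(m\otimes y,\nabla y)=0$,
\[
\fa(y,y)\ge\mu\|\nabla y\|^2-\||m|y\|\,\|\nabla y\|+\beta\|\rho^{1/2}y\|^2 .
\]
In Case III we have $\||m|y\|\le\|\rho^{1/2}y\|$, and the quadratic form $\mu a^2-ab+\beta b^2$ is positive definite. In Case II we have $|m|^2\le\eps\rho+C_\eps$ for every $\eps>0$. In Case I, Ladyzhenskaya's inequality gives $\||m|y\|^2\le\eps\|y\|_\VV^2+C_\eps\|m\|_4^4\|y\|^2$. In each case \eqref{coercive} follows from Young's inequality.
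\end{proof}

The threshold $4\beta\mu=1$ is the one found by Hajduk and Robinson \cite{HR} for regularity on the torus.

\begin{definition}
Let $\varphi:\HH\to\R$ be locally Lipschitz. Its \emph{Fr\'echet} and \emph{Dini superdifferentials} at $z$ are
\begin{align*}
\mathcal D^+\varphi(z)&=\big\{p\in\HH:\ \varphi(z+h)\le\varphi(z)+(p,h)+o(\|h\|)\text{ as }h\to0\text{ in }\HH\big\},\\
\partial^+\varphi(z)&=\Big\{p\in\HH:\ \limsup_{\eta\downarrow0}\frac{\varphi(z+\eta x)-\varphi(z)}\eta\le(p,x)\text{ for all }x\in\HH\Big\}.
\end{align*}
One always has $\mathcal D^+\varphi(z)\subset\partial^+\varphi(z)$.
\end{definition}

\section{Abstract formulation and auxiliary results}\label{sec:state}

For $z\in\HH$ and $f\in L^\infty(t,T;\HH)$ we consider
\begin{equation}\label{state}
Z'+\N(Z)=f\quad\text{in }(t,T),\qquad Z(t)=z .
\end{equation}
A \emph{solution} is a function $Z\in C([t,T];\HH)\cap\E_{r+1}(t,T)$ which satisfies the equation in $\XX^*$ in the sense of distributions. Every solution lies in $L^4((t,T)\times\Omega)$, by \eqref{GN} in Case I and because $r+1\ge4$ otherwise. Hence $Z'\in\E_{r+1}^*$. When two solutions $Z,\hat Z$ are compared, $m,M,\fa,[\cdot]$ and $\kappa$ refer to the pair $(Z(s),\hat Z(s))$.

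\begin{proposition}\label{prop:wp}
Problem \eqref{state} has a unique solution, and
\begin{equation}\label{energy}
\|Z(s)\|^2+2\int_t^s\big(\mu\|\nabla Z\|^2+\beta\|Z\|_{r+1}^{r+1}\big)\le\Big(\|z\|+\int_t^s\|f\|\Big)^2 .
\end{equation}
If $\hat Z$ is the solution with data $(\hat z,\hat f)$, then $w=\hat Z-Z$ satisfies
\begin{equation}\label{stab}
\|w(s)\|^2+2\nu\int_t^s[w]^2\le e^{2\int_t^s\kappa}\Big(\|\hat z-z\|+\int_t^s\|\hat f-f\|\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Existence follows from the usual Galerkin scheme (cf.\ \cite{KZ,GM25}) with any sequence whose span is dense in $\XX$. It uses only the identity $(x\otimes x,\nabla x)=0$ and the compactness of $\VV\subset\HH$. Continuity in time and \eqref{energy} follow from \eqref{product}. By \eqref{product} and \eqref{coercive},
\begin{equation}\label{diffineq}
\frac12\dds\|w\|^2+\nu[w]^2\le\kappa\|w\|^2+(\hat f-f,w).
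\end{equation}
Gr\"onwall's lemma gives \eqref{stab}, and hence uniqueness.
\end{proof}

From now on, constants may depend on upper bounds for $T-t$, for $\|z\|$ and for $\|f\|_{L^\infty(t,T;\HH)}$. By \eqref{energy} and \eqref{GN} we have $\int_t^T\kappa\le C$. By \eqref{energy} and H\"older's inequality,
\begin{equation}\label{testnorm}
\int_a^b[\phi]^2\dd s\le C_\phi(b-a)^{\frac2{r+1}}\qquad\text{for }\phi\in\Cdiv,\ t\le a<b\le T .
\end{equation}
We write $(z_n,f_n)\to(z,f)$ if $z_n\to z$ in $\HH$ and $f_n\to f$ weakly-$*$ in $L^\infty(t,T;\HH)$.

\begin{lemma}\label{lem:cont}
If $(z_n,f_n)\to(z,f)$, then $Z_n\to Z$ in $C([t,T];\HH)\cap L^2(t,T;\VV)$.
\end{lemma}

\begin{proof}
The functions $w_n=Z_n-Z$ are bounded in $L^2(t,T;\VV)$, and their derivatives are bounded in $L^{(r+1)/r}(t,T;\XX^*)$. By the Aubin--Lions lemma they form a relatively compact subset of $L^2(t,T;\HH)$. Therefore $\int_t^s(f_n-f,w_n)\to0$ uniformly in $s$. Now apply Gr\"onwall's lemma to \eqref{diffineq}.
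\end{proof}

\subsection{Integrability at positive times}
The following stationary estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:ell}
For every $q<\infty$ and $x\in\D(\N)$, we have $\|x\|_q\le C_q(1+\|x\|+\|\N(x)\|)^2$.
\end{lemma}

In Cases II and III the map $\N+\kappa I:\XX\to\XX^*$ is continuous and monotone, and it is coercive after the addition of $I$. By the Browder--Minty theorem, its restriction to $\D(\N)$ is maximal monotone in $\HH$. Let $S(s)x$ be the solution of \eqref{state} with initial time $0$, initial value $x$ and $f=0$. We use the K\=omura--Kato theorem in the following form (see \cite[Chapter III]{Bre} and \cite[Chapter 4]{Bar}). If $x\in\D(\N)$, then $U(s)=S(s)x$ is locally Lipschitz in $\HH$, stays in $\D(\N)$, satisfies $U'=-\N(U)$ almost everywhere, and $e^{-\kappa s}\|\N(U(s))\|$ is nonincreasing.

For gradient flows the next estimate is \cite[Theorem 3.2]{Bre}. What matters below is that the factor in front of $\|\N(x)\|$ is $1+O(\tau)$.

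\begin{lemma}\label{lem:smooth}
Assume Case II or III. Let $x\in\D(\N)$, $y\in\HH$ and $0<\tau\le1$. Then $S(\tau)y\in\D(\N)$ and
\begin{equation}\label{smooth}
\|\N(S(\tau)y)\|\le e^{2\kappa\tau}\|\N(x)\|+\frac C\tau\|y-x\|,
\end{equation}
where $C$ is independent of $x$, $y$ and $\tau$.
\end{lemma}

\begin{proof}
The graph of a maximal monotone operator is strongly-weakly closed, $\D(\N)$ is dense, and $S(\tau)$ is continuous. We may therefore assume that $y\in\D(\N)$. Put
\[
U=S(\cdot)x,\qquad Y=S(\cdot)y,\qquad w=Y-U,\qquad N=\|\N(x)\|,\qquad\eta=\|y-x\| .
\]
By \eqref{stab} we have $\int_0^\tau[w]^2\le C\eta^2$. By Lemma \ref{lem:ell}, $U$ and $Y$ belong to $L^\infty(0,\tau;L^q)$ for all $q<\infty$. This last fact is used only to justify the computations.

\step{Step I:} \emph{Estimates of the time derivatives.}
By \eqref{diffineq}, the difference quotient $Y_h=(Y(\cdot+h)-Y)/h$ satisfies
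\[
\dds\|Y_h\|^2+\nu'\big(\|Y_h\|_\VV^2+\||Y|^{\frac{r-1}2}Y_h\|^2\big)\le2\kappa\|Y_h\|^2
\]
with a constant $\nu'>0$, and the same holds for $U$. Letting $h\to0$ we obtain $U',Y'\in L^2(0,\tau;\VV)$ and
\begin{equation}\label{Uprime}
\|U'\|\le e^{\kappa\tau}N,\qquad\int_0^\tau\||U|^{\frac{r-1}2}U'\|^2\le CN^2 .
\end{equation}
Let $I^2=\int_0^\tau s\|Y'\|^2\dd s$. Multiplying the inequality for $Y_h$ by $s^2$ before passing to the limit gives
\begin{equation}\label{Yprime}
\tau^2\|\N(Y(\tau))\|^2\le2(1+\kappa\tau)I^2,\qquad\int_0^\tau s^2\|Y'\|_\VV^2\dd s\le CI^2 .
\end{equation}
The first bound is obtained for almost every final time, and extends to $\tau$ because $e^{-\kappa s}\|\N(Y(s))\|$ is nonincreasing.

\step{Step II:} \emph{Estimate of $I$.}
Define
\[
\Lambda(s)=\int_\Omega\Big(\frac{|Y|^{r+1}-|U|^{r+1}}{r+1}-c(U)\cdot w\Big)\dd\xi .
\]
By convexity, $0\le\Lambda\le(c(Y)-c(U),w)\le r[w]^2$. Moreover
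\[
\Lambda'=(c(Y)-c(U),Y')-(c'(U)U',w).
\]
Since $c(U),c(Y)\in L^2$, the equation $(w',\phi)+\fa(w,\phi)=0$ extends to all $\phi\in\VV$. Taking $\phi=Y'$ we find
\begin{align*}
\|Y'\|^2+\beta\Lambda'&=(U',Y')-\mu(\nabla w,\nabla Y')+(m\otimes w+w\otimes m,\nabla Y')\\
&\qquad-\alpha(w,Y')-\beta(c'(U)U',w)\\
&\le\|U'\|\|Y'\|+C[w]\big(\|Y'\|_\VV+\||U|^{\frac{r-1}2}U'\|\big).
\end{align*}
Multiply by $s$ and integrate over $(0,\tau)$. We have $\int_0^\tau s\Lambda'\ge-\int_0^\tau\Lambda\ge-C\eta^2$. With $b=e^{\kappa\tau}\tau N/\sqrt2$, the bounds \eqref{Uprime} and \eqref{Yprime} yield
\[
I^2\le bI+C\eta(\eta+I+b).
\]
If $I>b+\eta$, the last bracket is at most $2I$, so that $I\le b+2C\eta$. Thus $I\le b+C'\eta$ in all cases, and \eqref{smooth} follows from \eqref{Yprime}.
\end{proof}

\begin{theorem}\label{thm:Lq}
Assume Case II or III. Let $2\le q<\infty$, $0<\delta\le1$, and $\|z\|+\|f\|_{L^\infty(t,T;\HH)}\le K$. Then the solution of \eqref{state} satisfies
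\[
\|Z(s)\|_q\le C(q,\delta,K,T-t)\qquad\text{for all }s\in[t+\delta,T].
\]
\end{theorem}

\begin{proof}
Fix $s$, and put $\tau_k=2^{-k}\delta$ and $s_k=s-\tau_k$, so that $s_{k+1}-s_k=\tau_{k+1}$. Define
\[
x_0=0,\qquad x_{k+1}=S(\tau_{k+1})Z(s_k).
\]
We have $\|Z(s_k)-x_k\|\le C\tau_k$. For $k=0$ this follows from \eqref{energy}, as $C$ may depend on $\delta$, and for $k\ge1$ it follows from \eqref{stab}. Lemma \ref{lem:smooth} with $x=x_k$ and $y=Z(s_k)$ shows inductively that $x_{k+1}\in\D(\N)$ and
\[
\|\N(x_{k+1})\|\le e^{2\kappa\tau_{k+1}}\|\N(x_k)\|+C .
\]
Since $\sum_{k\ge1}\tau_k\le1$, we get $\|\N(x_k)\|\le Ck$.

The constant function $x_k$ is a solution with force $\N(x_k)$. Comparing it with $Z$ on $[s_k,s]$ by \eqref{stab}, and using Lemma \ref{lem:ell}, we obtain
\[
\|Z(s)-x_k\|\le C(1+k)2^{-k},\qquad\|x_k\|_{2q}\le C(1+k)^2 .
\]
Interpolation gives $\|x_{k+1}-x_k\|_q\le C(1+k)^22^{-\theta k}$ for some $\theta=\theta(q)>0$. Hence the series $Z(s)=\sum_k(x_{k+1}-x_k)$ converges in $L^q$, with the required bound.
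\end{proof}

\begin{definition}\label{def:reg}
In Case I every $z\in\HH$ is called \emph{regular}. In Cases II and III, $z$ is \emph{regular} if it is the final value of a solution of \eqref{state} on a time interval of positive length, for some initial value in $\HH$ and some bounded force.
\end{definition}

Thus $Z(s)$ is regular for every solution and every $s>t$. Every $z\in\D(\N)$ is regular, being a stationary solution with force $\N(z)$. Set
\[
q_*=\frac{d+2}2\max\{2,r-1\}.
\]

\begin{corollary}\label{cor:int}
Let $(z_n,f_n)\to(z,f)$ and $t<a<T$. Then $Z_n$ and $Z$ belong to $L^{q_*}((a,T)\times\Omega)$, and $Z_n\to Z$ in this space. The same holds with $a=t$ if $z$ is regular and $z_n=z$.
\end{corollary}

\begin{proof}
In Case I we have $q_*=\ell=4$, and we use Lemma \ref{lem:cont} and \eqref{GN}. Otherwise we interpolate between Lemma \ref{lem:cont} and Theorem \ref{thm:Lq} with $q=2q_*$. If $z$ is regular, we first prolong the solutions to the left of $t$ by a time translate of the solution in Definition \ref{def:reg}.
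\end{proof}

\section{The linearized and adjoint systems}\label{sec:adj}

\subsection{The linearized system}
Let $Z$ solve \eqref{state}, and let $\fa_Z$ be the form of the pair $(Z(s),Z(s))$. The linearized system is $\langle y',\phi\rangle+\fa_Z(y,\phi)=0$. By H\"older's inequality, with space-time norms taken over $(a,T)\times\Omega$,
\begin{equation}\label{holder}
\int_a^T\big(|(m\otimes y+y\otimes m,\nabla\phi)|+|(My,\phi)|\big)\le C\big(\|m\|_{L^{d+2}}+\|M\|_{L^{\frac{d+2}2}}\big)\|y\|_{\E_\ell}\|\phi\|_{\E_\ell}.
\end{equation}
By Corollary \ref{cor:int}, for $a>t$ the secant form of any two solutions is bounded on $\E_\ell(a,T)\times\E_\ell(a,T)$.

Suppose now that $(z_n,f_n)$ and $(\hat z_n,\hat f_n)$ both converge to $(z,f)$, and let $\fa_n$ be the secant form of $(Z_n,\hat Z_n)$. The matrix function $c'$ is continuous and grows like $|v|^{r-1}$. Hence $m_n\to Z$ in $L^{d+2}$ and $M_n\to c'(Z)$ in $L^{(d+2)/2}$, and so
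\begin{equation}\label{formconv}
\int_a^T|(\fa_n-\fa_Z)(y,\phi)|\le\eps_n\|y\|_{\E_\ell(a,T)}\|\phi\|_{\E_\ell(a,T)},\qquad\eps_n\to0 .
\end{equation}
Both facts hold with $a=t$ when all the initial values are equal to one regular state.

\subsection{The adjoint system}
The part of the cost which depends on the state is
\[
\Psi_t(z,f)=\frac12\int_t^T\|\nabla Z\|^2\dd s+\frac12\|Z(T)\|^2 .
\]
The corresponding adjoint system is
\begin{equation}\label{adjoint}
-\dds(p,\phi)+\fa_Z(\phi,p)=(\nabla Z,\nabla\phi)\quad\text{for all }\phi\in\VV,\qquad p(T)=Z(T).
\end{equation}

\begin{theorem}\label{thm:adj}
System \eqref{adjoint} has a unique solution $p$ on $(t,T]$ which belongs to $C([a,T];\HH)\cap L^2(a,T;\VV)$ for all $a>t$. It has the following properties.
\begin{enumerate}
\item[(i)] We have $\sup_{(t,T]}\|p\|^2+\int_t^T[p]^2\le C\Psi_t(z,f)$. In Cases II and III the constant does not depend on $z$ or $f$.
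\item[(ii)] As $s\downarrow t$, $p(s)$ has a weak limit $p(t)$ in $\HH$. If $z$ is regular, then $p\in C([t,T];\HH)$.
\item[(iii)] If $(z_n,f_n)\to(z,f)$, then $p_n\to p$ in $C([a,T];\HH)$ for all $a>t$, and $p_n(t)\wto p(t)$. If $z$ is regular and $z_n=z$, then $p_n\to p$ in $C([t,T];\HH)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $a>t$, or $a=t$ if $z$ is regular. By \eqref{coercive}, Galerkin approximations of \eqref{adjoint} satisfy
\begin{equation}\label{adjenergy}
-\frac12\dds\|p\|^2+\nu[p]^2\le\kappa\|p\|^2+\|\nabla Z\|\,[p].
\end{equation}
They are therefore bounded in $\E_\ell(a,T)$, and \eqref{holder} allows us to pass to the limit. Any solution in the stated class has $p'\in\E_\ell(a,T)^*$. Thus \eqref{product} gives continuity, inequality \eqref{adjenergy}, and uniqueness. The bound that results from \eqref{adjenergy} is independent of $a$, which proves (i).

By (i), \eqref{coercive} and \eqref{testnorm},
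\begin{equation}\label{weakmod}
|(p(b)-p(a),\phi)|\le C_\phi(b-a)^{\frac1{r+1}}\qquad\text{for }\phi\in\Cdiv,\ t<a<b\le T .
\end{equation}
Since $p$ is bounded in $\HH$, (ii) follows.

For (iii), the difference $\pi_n=p_n-p$ is bounded in $\E_\ell(a,T)$ and satisfies
\[
-\frac12\dds\|\pi_n\|^2+\fa_{Z_n}(\pi_n,\pi_n)=(\nabla(Z_n-Z),\nabla\pi_n)-(\fa_{Z_n}-\fa_Z)(\pi_n,p).
\]
The right-hand side tends to zero in $L^1(a,T)$, by Lemma \ref{lem:cont} and \eqref{formconv}, and $\pi_n(T)\to0$. Gr\"onwall's lemma gives $\pi_n\to0$ in $C([a,T];\HH)$. Finally, \eqref{weakmod} is uniform in $n$, so $p_n(t)\wto p(t)$.
\end{proof}

\subsection{Expansion of the cost}
In the next proposition both base points move. This is what will replace semiconcavity.

\begin{proposition}\label{prop:exp}
Let $(z_n,f_n)$ and $(\hat z_n,\hat f_n)$ converge to $(z,f)$, and let $p$ be the adjoint state of $(z,f)$. Write
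\[
\hat z_n-z_n=\eta_nx_n,\qquad\hat f_n-f_n=\eta_ng_n,\qquad\eta_n>0 .
\]
Suppose that $(x_n)$ is bounded in $\HH$, and that $(g_n)$ is bounded in $L^1(t,T;\HH)$ and in $L^\infty(t,t_0;\HH)$ for some $t_0>t$. If $z$ is regular, or if $(x_n)$ converges in $\HH$, then
\begin{equation}\label{expansion}
\frac{\Psi_t(\hat z_n,\hat f_n)-\Psi_t(z_n,f_n)}{\eta_n}=(p(t),x_n)+\int_t^T(p,g_n)\dd s+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $y_n=(\hat Z_n-Z_n)/\eta_n$. Then $\langle y_n',\phi\rangle+\fa_n(y_n,\phi)=(g_n,\phi)$, and \eqref{stab} gives
\begin{equation}\label{ybound}
\sup_{[t,T]}\|y_n\|^2+\int_t^T[y_n]^2\le C,
\end{equation}
where $[\cdot]$ refers to $(Z_n,\hat Z_n)$. Denote the left-hand side of \eqref{expansion} by $Q_n$. By Lemma \ref{lem:cont},
\[
Q_n=\int_t^T(\nabla m_n,\nabla y_n)+(m_n(T),y_n(T))=\int_t^T(\nabla Z,\nabla y_n)+(Z(T),y_n(T))+o(1).
\]

\step{Step I:} \emph{Duality away from the initial time.}
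Fix $a\in(t,t_0)$. On $(a,T)$ the equation for $y_n$ extends from $\Cdiv$ to $\VV$, and $y_n'\in\E_\ell(a,T)^*$. By \eqref{product},
\[
\dds(p,y_n)=-(\nabla Z,\nabla y_n)+(p,g_n)-(\fa_n-\fa_Z)(y_n,p).
\]
Integrating over $(a,T)$ and using \eqref{formconv} and \eqref{ybound}, we get
\begin{multline*}
Q_n-(p(t),x_n)-\int_t^T(p,g_n)=\int_t^a\big((\nabla Z,\nabla y_n)-(p,g_n)\big)\\
+(p(t),y_n(a)-x_n)+(p(a)-p(t),y_n(a))+o(1).
\end{multline*}

\step{Step II:} \emph{The initial layer.}
Call a quantity \emph{negligible} if its absolute value vanishes under the operation $\limsup_{a\downarrow t}\limsup_{n\to\infty}$. It suffices to show that the three terms on the right are negligible. For the integral this is clear. The equation for $y_n$, together with \eqref{coercive}, \eqref{testnorm} and \eqref{ybound}, gives
\[
|(y_n(a)-x_n,\phi)|\le C_\phi(a-t)^{\frac1{r+1}}\qquad\text{for }\phi\in\Cdiv .
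\]
By density, $(y_n(a)-x_n,\phi)$ is negligible for each $\phi\in\HH$. This takes care of the second term. If $z$ is regular, then $p(a)\to p(t)$ strongly, and the third term is negligible as well.

Suppose that $z$ is not regular, so that $\kappa$ is constant, and that $x_n\to x$. By \eqref{stab},
\[
\|y_n(a)\|\le e^{\kappa(a-t)}\big(\|x_n\|+C(a-t)\big).
\]
Therefore
\[
\|y_n(a)-x\|^2=\|y_n(a)\|^2-\|x\|^2-2(y_n(a)-x,x)
\]
is negligible. The third term then differs from $(p(a)-p(t),x)$ by a negligible quantity, and $p(a)\wto p(t)$.
\end{proof}

\section{The optimal control problem and the Hamilton--Jacobi--Bellman equation}\label{sec:ocp}

Fix $R>0$, and let $\UU=\{v\in\HH:\|v\|\le R\}$. The admissible class $\Adm_t$ consists of the measurable functions $u:(t,T)\to\UU$. With the weak-$*$ topology it is a compact metrizable space. The cost and the value function are
\[
J(t,z,u)=\Psi_t(z,u)+\frac12\int_t^T\|u\|^2\dd s,\qquad\val(t,z)=\inf_{u\in\Adm_t}J(t,z,u),
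\]
and $\val(T,z)=\frac12\|z\|^2$. By \eqref{stab}, for $z,\hat z$ in a bounded set and uniformly in $t\in[0,T]$,
\begin{equation}\label{Lip}
|J(t,\hat z,\hat u)-J(t,z,u)|\le C\Big(\|\hat z-z\|+\int_t^T\|\hat u-u\|\Big).
\end{equation}
In particular $\val(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. For $t<T$ let $\Opt(t,z)$ be the set of optimal controls, and let
\[
\Pi(t,z)=\{p(t):\ p\text{ is the adjoint state of }(z,u)\text{ for some }u\in\Opt(t,z)\}.
\]

\begin{proposition}\label{prop:opt}
Let $0\le t<T$ and $z\in\HH$. Then $\Opt(t,z)\neq\emptyset$. If $z_n\to z$ and $u_n\in\Opt(t,z_n)$, a subsequence of $(u_n)$ converges weakly-$*$ to an element of $\Opt(t,z)$. The set $\Pi(t,z)$ is weakly compact, and it is compact if $z$ is regular.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cont}, $J(t,\cdot,\cdot)$ is lower semicontinuous on $\HH\times\Adm_t$. Since $\Adm_t$ is compact and $\val(t,\cdot)$ is continuous, the first two assertions follow. In particular $\Opt(t,z)$ is compact, and the last assertion is a consequence of Theorem \ref{thm:adj}(iii).
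\end{proof}

Solutions can be concatenated in time. Hence, for $u\in\Adm_t$ with trajectory $Z$ and $s\in[t,T]$,
\begin{equation}\label{DPP}
\begin{aligned}
G_u(s)&:=\frac12\int_t^s\big(\|\nabla Z\|^2+\|u\|^2\big)+\val(s,Z(s))\\
&\phantom{:}=\min\{J(t,z,v):\ v\in\Adm_t,\ v=u\text{ on }(t,s)\}.
\end{aligned}
\end{equation}
This is the dynamic programming principle. The function $G_u$ is nondecreasing, and it is constant if and only if $u$ is optimal.

For $z\in\D(\N)$, $p\in\HH$ and $v\in\UU$, put
\[
\widetilde\F(z,p,v)=(\N(z)-v,p)-\frac12\|\nabla z\|^2-\frac12\|v\|^2,\qquad\F(z,p)=\max_{v\in\UU}\widetilde\F(z,p,v).
\]
The HJB equation is $\partial_s\val=\F(z,\mathcal D_z\val)$. The maximum is attained only at $v=\sigma(p)$, where
\[
\sigma(p)=\begin{cases}-p&\text{if }\|p\|\le R,\\ -Rp/\|p\|&\text{if }\|p\|>R.\end{cases}
\]
The map $\sigma$ is $1$-Lipschitz. For $v\in\UU$, the set $\sigma^{-1}(v)$ is the point $-v$ if $\|v\|<R$, and the half-line $\{-\lambda v:\lambda\ge1\}$ if $\|v\|=R$. In both cases it is closed and convex.

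\section{Feedback analysis}\label{sec:feed}

We now compute the first-order behaviour of $\val$ in the state and in time.

\begin{theorem}\label{thm:super}
Let $0\le t<T$ and $z\in\HH$. Let $\eta_n\downarrow0$, and let $(x_n)$ be bounded in $\HH$. If $z$ is regular, or if $(x_n)$ is relatively compact in $\HH$, then
\begin{equation}\label{danskin}
\val(t,z+\eta_nx_n)=\val(t,z)+\eta_n\min_{p\in\Pi(t,z)}(p,x_n)+o(\eta_n).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] The directional derivative $\val'(t,z;x)=\min_{p\in\Pi(t,z)}(p,x)$ exists for all $x\in\HH$, and it is lower semicontinuous in $z$.
\item[(ii)] We have $\partial_z^+\val(t,z)=\cco\Pi(t,z)$. This set is nonempty and weakly compact, and its extreme points lie in $\Pi(t,z)$.
\item[(iii)] If $z$ is regular, then $\mathcal D_z^+\val(t,z)=\partial_z^+\val(t,z)$, and $\val(t,\cdot)$ is Fr\'echet differentiable at $z$ if and only if $\Pi(t,z)$ is a single point.
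\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to prove \eqref{danskin} along a subsequence of any given subsequence. We may thus assume that $x_n\wto x$, with strong convergence if $z$ is not regular. Put $\gamma=\min_{\Pi(t,z)}(p,x)$. Either $\Pi(t,z)$ is compact or $x_n\to x$ strongly, so $\min_{\Pi(t,z)}(p,x_n)\to\gamma$. Let $z_n=z+\eta_nx_n$.

Choose $u\in\Opt(t,z)$ whose adjoint state realizes $\gamma$. By Proposition \ref{prop:exp},
\[
\val(t,z_n)-\val(t,z)\le\Psi_t(z_n,u)-\Psi_t(z,u)=\eta_n\gamma+o(\eta_n).
\]
For the opposite inequality choose $u_n\in\Opt(t,z_n)$. Along a subsequence, $u_n$ converges to some $\bar u\in\Opt(t,z)$, with adjoint state $\bar p$. Proposition \ref{prop:exp}, applied to $(z,u_n)$ and $(z_n,u_n)$, gives
\[
\val(t,z_n)-\val(t,z)\ge\Psi_t(z_n,u_n)-\Psi_t(z,u_n)=\eta_n(\bar p(t),x)+o(\eta_n)\ge\eta_n\gamma+o(\eta_n).
\]
This proves \eqref{danskin} and the formula in (i). If $z_k\to z$, every sequence $p_k\in\Pi(t,z_k)$ has a weak cluster point in $\Pi(t,z)$, by Proposition \ref{prop:opt} and Theorem \ref{thm:adj}(iii). This gives the semicontinuity.

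The formula in (ii) follows from (i) and the Hahn--Banach theorem. The extreme points of the closed convex hull of a weakly compact set belong to that set, by Milman's converse to the Krein--Milman theorem. Finally, if $z$ is regular, \eqref{danskin} says that
\[
\val(t,z+h)=\val(t,z)+\min_{p\in\Pi(t,z)}(p,h)+o(\|h\|)\qquad\text{as }h\to0\text{ in }\HH,
\]
and (iii) follows.
\end{proof}

\begin{remark}
Since $\VV\subset\HH$ is compact, the last expansion holds at \emph{every} $z\in\HH$ for increments $h\in\VV$, with remainder $o(\|h\|_\VV)$.
\end{remark}

\begin{proposition}\label{prop:time}
Let $z\in\D(\N)$. Then $\val(\cdot,z)$ is Lipschitz on $[0,T]$, and its right and left derivatives at every $s\in(0,T)$ are
\begin{equation}\label{onesided}
\frac{\mathrm d^+}{\mathrm ds}\val(s,z)=\min_{p\in\Pi(s,z)}\F(z,p),\qquad\frac{\mathrm d^-}{\mathrm ds}\val(s,z)=\max_{p\in\Pi(s,z)}\F(z,p).
\end{equation}
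Moreover, $\val$ is continuous on $[0,T]\times\HH$.
\end{proposition}

\begin{proof}
We turn a change of the initial time into a change of the force. For $s\in[0,T]$ and $u\in\Adm_0$, let $f_{s,u}$ equal $\N(z)$ on $(-1,s)$ and $u$ on $(s,T)$. The solution which starts from $z$ at time $-1$ with this force stays at $z$ until time $s$. Hence
\begin{equation}\label{shift}
J(s,z,u)=\Psi_{-1}(z,f_{s,u})-\frac{s+1}2\|\nabla z\|^2+\frac12\int_s^T\|u\|^2 .
\end{equation}
Let $p_{s,u}$ be the adjoint state of $(z,f_{s,u})$. On $[s,T]$ it is the adjoint state of the problem starting at $(s,z)$ with control $u$. By Theorem \ref{thm:adj}(iii), the map $(s,u)\mapsto p_{s,u}$ is continuous from the compact space $[0,T]\times\Adm_0$ into $C([0,T];\HH)$. Therefore
\[
\mathscr K=\{\sigma(p_{s,u}):\ s\in[0,T],\ u\in\Adm_0\}
\]
is a compact subset of $C([0,T];\UU)$.

Every optimal control satisfies $u=\sigma(p)$, by Theorem \ref{thm:pmp} below, whose proof does not use the present proposition. Thus every element of $\Opt(s,z)$ is the restriction of an element of $\mathscr K$, and $\val(s,z)=\min_{u\in\mathscr K}J(s,z,u)$.

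Let $u\in\mathscr K$ and $s_n\to s$. Apply Proposition \ref{prop:exp} with $x_n=0$, $\eta_n=|s_n-s|$ and the forces $f_{s,u}$ and $f_{s_n,u}$. In view of \eqref{shift}, this gives
\[
\partial_sJ(s,z,u)=\widetilde\F\big(z,p_{s,u}(s),u(s)\big).
\]
Both $J$ and $\partial_sJ$ are continuous on $[0,T]\times\mathscr K$. By Danskin's theorem \cite{Dan}, the minimum over $\mathscr K$ is Lipschitz, and its right and left derivatives are the least and the greatest value of $\partial_sJ$ over the minimizers. A minimizer restricts to an element of $\Opt(s,z)$, so $u(s)=\sigma(p_{s,u}(s))$ by continuity. For a minimizer we therefore have $\partial_sJ=\F(z,p_{s,u}(s))$, and \eqref{onesided} follows.

The continuity of $\val$ follows from \eqref{Lip} and the density of $\D(\N)$.
\end{proof}

\section{Pontryagin maximum principle and verification results}\label{sec:ver}

\begin{theorem}\label{thm:pmp}
Let $0\le t<T$, $z\in\HH$ and $u\in\Opt(t,z)$, with trajectory $Z$ and adjoint state $p$. Then $u=\sigma(p)$ almost everywhere. In particular $u$ has a representative which is continuous on $(t,T]$, and on $[t,T]$ if $z$ is regular. Moreover,
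\[
p(s)\in\Pi(s,Z(s))\subset\mathcal D_z^+\val(s,Z(s))\qquad\text{for all }s\in(t,T).
\]
\end{theorem}

\begin{proof}
Let $v\in\Adm_t$. Proposition \ref{prop:exp}, applied to the controls $u$ and $u+\eta(v-u)$, gives
\[
\int_t^T(p+u,v-u)\dd s\ge0 .
\]
Take $v=\sigma(p)$. Since $v(s)$ is the projection of $-p(s)$ onto $\UU$, we have $(p+v,v-u)\le0$, and so $\int_t^T\|v-u\|^2\le0$. The continuity follows from Theorem \ref{thm:adj}. By \eqref{DPP}, the restriction of $u$ to $(s,T)$ belongs to $\Opt(s,Z(s))$. As $Z(s)$ is regular, Theorem \ref{thm:super} gives the last assertion.
\end{proof}

Optimal controls will be identified with their continuous representatives.

\subsection{The verification theorem}

\begin{theorem}\label{thm:main}
Let $\Omega$ be $\TT^d$ or a bounded Lipschitz domain, and let the parameters be as in Table \ref{table}. Let $0\le t<T$ and $z\in\HH$.

\smallskip\noindent
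{\rm(1)} The Dini superdifferential $\partial_z^+\val(t,z)$ equals $\cco\Pi(t,z)$ and is nonempty. It equals the Fr\'echet superdifferential $\mathcal D_z^+\val(t,z)$ if $z$ is regular, in particular if $z\in\D(\N)$.

\smallskip\noindent
{\rm(2)} If $z\in\D(\N)$, then for all but countably many $s\in(0,T)$ the derivative $\partial_s\val(s,z)$ exists and
\[
\partial_s\val(s,z)=\F(z,p)\qquad\text{for every extreme point }p\text{ of }\mathcal D_z^+\val(s,z).
\]

\smallskip\noindent
{\rm(3)} For $u\in\Adm_t$ with trajectory $Z$, the following are equivalent:
\begin{enumerate}
\item[(a)] $u$ is optimal;
\item[(b)] for a.e.\ $s\in(t,T)$, $u(s)=\sigma(p)$ for every $p\in\mathcal D_z^+\val(s,Z(s))$;
\item[(c)] for a.e.\ $s\in(t,T)$, $u(s)=\sigma(p)$ for some extreme point $p$ of $\mathcal D_z^+\val(s,Z(s))$.
\end{enumerate}

\smallskip\noindent
{\rm(4)} If $u$ is optimal, the identity in {\rm(b)} holds at every $s\in(t,T)$. Moreover, $\val(s,\cdot)$ is Fr\'echet differentiable at $Z(s)$, and its gradient is the adjoint state at time $s$, except possibly when $\|u\|=R$ and $\A Z\in\R u$ almost everywhere on some interval $(s-\eps,s)$.
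\end{theorem}

\begin{proof}
Part (1) is contained in Theorem \ref{thm:super}. If a real function has both one-sided derivatives at every point of an interval, they agree outside a countable set. At a point where they agree, \eqref{onesided} shows that $\partial_s\val(s,z)=\F(z,p)$ for all $p\in\Pi(s,z)$. Part (2) now follows from Theorem \ref{thm:super}(ii).

\step{Step I:} \emph{{\rm(a)} implies {\rm(b)}.}
Let $u$ be optimal, with adjoint state $p$, and fix $s\in(t,T)$. Let $\bar p\in\Pi(s,Z(s))$ come from a control $v\in\Opt(s,Z(s))$. Define $\tilde u=u$ on $(t,s)$ and $\tilde u=v$ on $(s,T)$. By \eqref{DPP}, $\tilde u\in\Opt(t,z)$. By uniqueness for \eqref{adjoint}, its adjoint state $\tilde p$ satisfies $\tilde p(s)=\bar p$. Theorem \ref{thm:pmp} and the continuity of $p$ and $\tilde p$ give
\begin{equation}\label{samefeedback}
\sigma(\tilde p)=u=\sigma(p)\qquad\text{on }(t,s].
\end{equation}
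Hence $\Pi(s,Z(s))\subset\sigma^{-1}(u(s))$. The latter set is closed and convex, so it contains $\mathcal D_z^+\val(s,Z(s))=\cco\Pi(s,Z(s))$. Thus (b) holds at every $s\in(t,T)$.

\step{Step II:} \emph{{\rm(b)} implies {\rm(c)}, and {\rm(c)} implies {\rm(a)}.}
The first implication is the Krein--Milman theorem. For the second, let $t\le s<T$ and $v\in\Opt(s,Z(s))$. For $0\le h\le T-s$, let $v_h$ equal $u$ on $(t,s+h)$ and $v$ on $(s+h,T)$. By \eqref{DPP} and \eqref{Lip},
\begin{equation}\label{Gincr}
0\le G_u(s+h)-G_u(s)\le J(t,z,v_h)-J(t,z,v_0)\le C\int_s^{s+h}\|u-v\| .
\end{equation}
The right-hand side is at most $2CRh$, so $G_u$ is Lipschitz on $[t,T]$.

Let $s>t$ be a Lebesgue point of $u$ at which the condition in (c) holds. The extreme point in question lies in $\Pi(s,Z(s))$, so it comes from some $v\in\Opt(s,Z(s))$. Since $Z(s)$ is regular, Theorem \ref{thm:pmp} shows that $v$ is continuous on $[s,T]$ and $v(s)=u(s)$. With this choice of $v$, the right-hand side of \eqref{Gincr} is $o(h)$. Hence $G_u'=0$ almost everywhere, and
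\[
J(t,z,u)=G_u(T)=G_u(t)=\val(t,z).
\]

\step{Step III:} \emph{Differentiability.}
Suppose that $u$ is optimal and that $\val(s,\cdot)$ is not Fr\'echet differentiable at $Z(s)$. By Theorem \ref{thm:super}(iii), we can choose $\bar p\neq p(s)$ in Step I. Then $\tilde p\neq p$ on some interval $[s-\eps,s]$. There \eqref{samefeedback} forces $\|u\|=R$ and $\tilde p=\lambda p$, with a scalar function $\lambda\neq1$.

Choose $\phi_0\in\Cdiv$ with $(p(s),\phi_0)\neq0$. After decreasing $\eps$, the function $\lambda=(\tilde p,\phi_0)/(p,\phi_0)$ is absolutely continuous. On $(t,s)$, both $p$ and $\tilde p$ solve the equation in \eqref{adjoint} with the same $Z$. Substituting $\tilde p=\lambda p$, we find that for almost every time in $(s-\eps,s)$,
\[
\lambda'(p,\phi)=(\lambda-1)(\nabla Z,\nabla\phi)\qquad\text{for all }\phi\in\VV .
\]
Thus $Z\in\D(\A)$ and $\A Z=\lambda'p/(\lambda-1)\in\R u$ at these times. This proves (4).
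\end{proof}

\begin{corollary}[Optimal synthesis]
For each $(s,x)\in(0,T)\times\HH$ choose any extreme point $\pi(s,x)$ of $\partial_z^+\val(s,x)$. Then, for every $(t,z)\in[0,T)\times\HH$, the closed-loop system
\[
Z'+\N(Z)=\sigma\big(\pi(s,Z(s))\big),\qquad Z(t)=z,
\]
has a solution with measurable right-hand side, and such solutions are exactly the optimal trajectories.
\end{corollary}

\begin{proof}
Optimal trajectories exist, and they solve the system by (b). Conversely, every such solution satisfies (c).
\end{proof}

\subsection{The restriction to extreme points is needed}
When $\mu>1/2$, energy that is dissipated by viscosity costs less than energy that remains at time $T$. It is then profitable to stir a strong shear flow, which breaks its symmetry. The enhancement of dissipation by stirring is well known (see \cite{CKRZ}), and we only need an explicit instance of it.

\begin{theorem}\label{thm:example}
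Let $\Omega=\TT^3$, $r>3$, $\mu>1/2$ and $\alpha>0$. There exist $T,\beta,R>0$ and $z\in\Cdiv$ such that:
\begin{enumerate}
\item[(i)] $\Opt(0,z)$ has more than one element;
\item[(ii)] there is a control $u\in\Adm_0$ which is not optimal for $(0,z)$ and satisfies \eqref{some} for almost every $s\in(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the compact group generated by the translations in $\xi_1$ and $\xi_3$ and by the reflections $\xi_2\mapsto-\xi_2$ and $\xi_3\mapsto-\xi_3$. It acts orthogonally on vector fields and preserves the equation, the control set and the cost. Its fixed space in $\HH$ is
\[
\HH_0=\{\vartheta(\xi_2)e_1:\ \vartheta\in L^2(\TT)\text{ is even}\}.
\]
Put $\psi=\sqrt2\cos(2\pi\xi_2)e_1$ and $\lambda=4\pi^2\mu+\alpha$. Since $\mu>1/2$, we can fix $T\in(0,1)$ and $\delta>0$ such that $e^{-\lambda T}>\sqrt T$ and
\begin{equation}\label{choice}
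L:=\frac1{4\mu}+4\delta<\frac12\big(e^{-\lambda T}-\sqrt T\big)^2 .
\end{equation}
We take $z=a\psi$, where $a>0$ will be large.

\step{Step I:} \emph{A stirring control.}
For $k\ge0$ let $\theta_k=\sqrt2\cos\big(2\pi(\xi_2-k\cos2\pi\xi_3)\big)$. Then $\|\theta_k\|=1$, and $\theta_k\wto0$ as $k\to\infty$, because each Fourier coefficient tends to zero. The heat semigroup is compact, so we can fix $k$ with $\frac12\|e^{\mu T\Delta/2}\theta_k\|^2\le\delta$.

For $0<\eps<T/2$, let $\gamma:[0,T]\to[0,k]$ be smooth, equal to $0$ near $0$ and equal to $k$ on $[\eps,T]$. Define
\[
\theta(s)=\begin{cases}\theta_{\gamma(s)},&s\le\eps,\\ e^{(s-\eps)(\mu\Delta-\alpha)}\theta_k,&s\ge\eps,\end{cases}
\qquad Z=a\theta e_1+\gamma'\cos(2\pi\xi_3)e_2 .
\]
On $(0,\eps)$ we have $\partial_s\theta+\gamma'\cos(2\pi\xi_3)\partial_2\theta=0$. Hence $Z$ solves \eqref{state} with $Z(0)=z$ and the bounded force
\[
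u_\beta=a\mathbf 1_{(0,\eps)}(\alpha-\mu\Delta)\theta\,e_1+(\gamma''+\lambda\gamma')\cos(2\pi\xi_3)e_2+\beta\mathcal Pc(Z).
\]
The field $Z$ does not depend on $\beta$, and $\frac12\int_\eps^T\|\nabla\theta\|^2\le\frac1{4\mu}$. Therefore
\[
\lim_{\beta\to0}J(0,z,u_\beta)\le a^2\Big(\frac1{4\mu}+\delta+C_k\eps\Big)+C_\gamma,
\]
where $C_k$ is independent of $\eps,\gamma,a$, and $C_\gamma$ is independent of $a$. Fix $\eps$ with $C_k\eps\le\delta$, then $\gamma$, and then $a$ with $C_\gamma\le\delta a^2$. For all small $\beta$ and all $R\ge\sup_s\|u_\beta(s)\|$, we obtain $\val(0,z)\le La^2$.

\step{Step II:} \emph{Symmetric controls are not optimal.}
Let $u$ be any bounded control with values in $\HH_0$ and $J(0,z,u)\le a^2/2$. Then $\int_0^T\|u\|\le\sqrt Ta$, and \eqref{energy} gives $\beta\int_0^T\|Z\|_{r+1}^{r+1}\le2a^2$. By uniqueness $Z$ takes values in $\HH_0$, where the convective term vanishes. Thus
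\[
\dds(Z,\psi)+\lambda(Z,\psi)=(u,\psi)-\beta(c(Z),\psi),
\]
and H\"older's inequality yields
\[
\|Z(T)\|\ge(Z(T),\psi)\ge\big(e^{-\lambda T}-\sqrt T\big)a-C_a\beta^{\frac1{r+1}} .
\]
By \eqref{choice}, we can fix $\beta$ so small that Step I applies and every bounded $\HH_0$-valued control has cost greater than $La^2$. This choice does not depend on $R$. For large $R$, no optimal control takes its values in $\HH_0$. Since $\Gamma$ maps $\Opt(0,z)$ into itself, (i) follows.

\step{Step III:} \emph{A symmetric solution of \eqref{some}.}
By Theorem \ref{thm:adj}(i) and \eqref{energy}, every $p\in\Pi(s,x)$ satisfies
\[
\|p\|^2\le C\val(s,x)\le CJ(s,x,0)\le K^2\|x\|^2,
\]
with $K$ independent of $R$, $s$ and $x$. The same bound holds on $\partial_z^+\val(s,x)$. Take $R\ge Kae^{KT}$, and large enough for Step I. The set
\[
\mathscr C=\{u\in L^2(0,T;\HH_0):\ \|u(s)\|\le Kae^{Ks}\text{ a.e.}\}\subset\Adm_0
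\]
is convex, weakly compact and weakly metrizable. For $u\in\mathscr C$, the trajectory $Z_u$ stays in $\HH_0$, and $\|Z_u(s)\|\le ae^{Ks}$ by \eqref{energy}. Put $D_u(s)=\partial_z^+\val(s,Z_u(s))$, and consider the convex set
\[
\mathscr T(u)=\{v\in\mathscr C:\ -v(s)\in D_u(s)\text{ a.e.}\}.
\]

This set is nonempty. Indeed, $s\mapsto\val'(s,Z_u(s);x)$ is measurable because $\val$ is continuous. Hence, for each $y\in\HH$, so is
\[
\operatorname{dist}(y,D_u(s))=\sup_{\|x\|\le1}\big\{\val'(s,Z_u(s);x)-(y,x)\big\}.
\]
By the Kuratowski--Ryll-Nardzewski theorem, $D_u$ has a measurable selection. Each $D_u(s)$ is closed, convex and $\Gamma$-invariant. The average of the selection over $\Gamma$ is therefore a selection with values in $\HH_0$, and its negative belongs to $\mathscr T(u)$.

The graph of $\mathscr T$ is weakly closed. To see this, let $u_n\wto u$ and $v_n\wto v$ with $v_n\in\mathscr T(u_n)$. For $x\in\HH$ and a measurable set $E\subset(0,T)$, Lemma \ref{lem:cont}, Theorem \ref{thm:super}(i) and Fatou's lemma give
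\[
-\int_E(v,x)\ge\liminf_{n\to\infty}\int_E\val'(s,Z_{u_n}(s);x)\dd s\ge\int_E\val'(s,Z_u(s);x)\dd s .
\]
Letting $x$ range over a countable dense set, we get $v\in\mathscr T(u)$.

By the Kakutani--Fan--Glicksberg theorem (see \cite{AB}), there is $u\in\mathscr T(u)$. For almost every $s$, the vector $p=-u(s)$ belongs to $D_u(s)=\mathcal D_z^+\val(s,Z_u(s))$. Since $\|p\|\le R$, we have $u(s)=\sigma(p)$. By Step II, $u$ is not optimal.
\end{proof}

\begin{remark}
Theorem \ref{thm:example} does not contradict \cite{GM}, where \eqref{some} is stated as a property of optimal controls. Together with Theorem \ref{thm:main}(3), it shows that $\val(s,\cdot)$ fails to be differentiable at $Z_u(s)$ for a set of times of positive measure.
\end{remark}

\appendix
\section{The stationary estimate on Lipschitz domains}\label{app}

We prove Lemma \ref{lem:ell} by the translation method of Savar\'e \cite{Sav}. The translations are combined with the Piola transform so as to preserve the divergence constraint. The absorption term enters only through its convexity and homogeneity.

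Let $x\in\D(\N)$ and $K=1+\|x\|+\|\N(x)\|$. Testing with $x$ gives
\[
\|x\|_\VV^2+\|x\|_{r+1}^{r+1}\le CK^2 .
\]
This proves the lemma for $d=2$, so let $d=3$. The field $g=\N(x)-\alpha x-(x\cdot\nabla)x$ satisfies $\|g\|_{3/2}\le CK^2$, and
\[
\mu(\nabla x,\nabla\phi)+\beta(c(x),\phi)=(g,\phi)\qquad\text{for all }\phi\in\XX .
\]
Let $E(y)=\frac\mu2\|\nabla y\|^2+\frac\beta{r+1}\|y\|_{r+1}^{r+1}$. By convexity,
\begin{equation}\label{convex}
\frac\mu2\|\nabla(y-x)\|^2\le E(y)-E(x)-(g,y-x)\qquad\text{for all }y\in\XX .
\end{equation}

\step{Step I:} \emph{Admissible translations.}
Let $\Omega$ be a bounded Lipschitz domain, and extend $x$ by zero to $\R^3$. By the uniform cone property, each point of $\overline\Omega$ is the centre of a ball $B$ with the following property. There are $h_0>0$ and linearly independent unit vectors $n_1,n_2,n_3$ such that
\[
\xi+hn_j\notin\Omega\qquad\text{whenever }\xi\in3B\setminus\Omega\text{ and }0\le h\le h_0 .
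\]
Take $\chi\in C_c^\infty(3B;[0,1])$ with $\chi=1$ on $2B$. For small $h>0$, the map $\Phi_h(\xi)=\xi+h\chi(\xi)n_j$ is a diffeomorphism of $\R^3$ which sends $\R^3\setminus\Omega$ into itself. Define
\[
x_h=\det(\mathrm D\Phi_h)\,(\mathrm D\Phi_h)^{-1}\,x\circ\Phi_h .
\]
Piola's identity gives $\nabla\cdot x_h=\det(\mathrm D\Phi_h)\,(\nabla\cdot x)\circ\Phi_h=0$. Also $x_h\in H^1(\R^3)\cap L^{r+1}$, and $x_h$ vanishes almost everywhere outside $\Omega$. Hence $x_h\in\XX$. On $2B$ we have $x_h=x(\cdot+hn_j)$.

The matrix $\mathrm D\Phi_h$ is $I+O(h)$ in $C^1$. A change of variables therefore gives
\begin{equation}\label{Eincr}
E(x_h)-E(x)\le Ch\big(\|x\|_\VV^2+\|x\|_{r+1}^{r+1}\big)\le ChK^2 .
\end{equation}
The linear map $x\mapsto x_h-x$ has norm $O(1)$ on $L^3(\R^3)$ and norm $O(h)$ from $W^{1,3}(\R^3)$ to $L^3(\R^3)$. Moreover, $H^{1+\gamma}(\R^3)$ embeds in the Bessel potential space $H^{\frac12+\gamma,3}(\R^3)$. By complex interpolation,
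\begin{equation}\label{L3incr}
\|x_h-x\|_3\le Ch^{\frac12+\gamma}\|x\|_{H^{1+\gamma}(\R^3)}\qquad\text{for }0\le\gamma<\tfrac12 .
\end{equation}
On the torus we simply take $x_h=x(\cdot+he_j)$, and \eqref{Eincr} and \eqref{L3incr} hold as well.

\step{Step II:} \emph{Iteration.}
Suppose that $\|x\|_{H^{1+\gamma}}\le CK^2$ for some $\gamma\in[0,\frac12)$, as is the case for $\gamma=0$. Taking $y=x_h$ in \eqref{convex} and using \eqref{Eincr} and \eqref{L3incr}, we get
\[
\|\nabla x(\cdot+hn_j)-\nabla x\|_{L^2(2B)}\le CK^2h^{\frac14+\frac\gamma2},\qquad j=1,2,3 .
\]
The directions $n_j$ span $\R^3$, and finitely many balls $B$ cover $\overline\Omega$. By a partition of unity and the characterization of Sobolev spaces by differences,
\[
\|x\|_{H^{1+\gamma'}}\le C_{\gamma'}K^2\qquad\text{for every }\gamma'<\tfrac14+\tfrac\gamma2 .
\]
The map $\gamma\mapsto\frac14+\frac\gamma2$ is a contraction with fixed point $\frac12$, so finitely many steps reach any $\gamma<\frac12$. Since $H^{1+\gamma}\subset L^{6/(1-2\gamma)}$, the lemma follows.\qed

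\end{document}
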